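# Distribution-free and efficient confidence limits in monotone partially linear models

Claude

*Autonomous unpublished manuscript*

Rank-based confidence limits are constructed for a linear coefficient of a partially linear model whose nonparametric component is a monotone function of a scalar variable. Their coverage is at least nominal for every sample size, every design and every law of the i.i.d. errors. For random designs with exponential moments and nonsingular residual covariance, and errors with finite Fisher information, they also attain the semiparametric information bound. No smoothness of the monotone function or of the covariate regression is needed. We then derive the bound for one-sided limits when the function has flat pieces. It can improve on the classical bound, and can allow root-$n$ accuracy when the residual covariance is zero. For log-concave errors and under a local identification condition, this bound is approached arbitrarily closely without knowledge of the flat pieces. In general it cannot be attained exactly at all monotone functions at once.

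AMS 2000 subject classifications: Primary 62G15; secondary 62G08, 62G20.

Keywords and phrases: Confidence limits, Finite-sample coverage, Local ranks, Monotone function, Partially linear models, Semiparametric efficiency.

## 1. INTRODUCTION

A basic task in labor economics is to measure the return to schooling after adjusting for experience. Economic theory suggests that the effect of experience is increasing, but it says little about its smoothness or about the distribution of the errors. Gene expression studies raise the same difficulty, often with only about a hundred observations. Zhang and Wang [24] analyzed data of both kinds with the model

$$Y=X^T\beta+g(T)+\epsilon. \tag{1}$$

Here $X\in\mathbb R^p$, $T\in[0,1]$, the function $g:[0,1]\to\mathbb R$ is nondecreasing, and $\epsilon$ is independent of $(X,T)$. They monotonized a kernel estimate of $g$ by the method of [9], and reported shorter bootstrap intervals for $g$ and smaller errors for both $g$ and $\beta$. Their estimate of $\beta$, however, is computed before the constraint is imposed. This leads us to ask what monotonicity can contribute to inference on $\beta$.

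Write $m(t)=E(X\mid T=t)$ and $\Sigma=\operatorname{cov}\{X-m(T)\}$, and let $I$ be the Fisher information of the error density. Under smoothness conditions, [18, 22] obtained root-$n$ estimates of $\beta$. [4, 8, 19] attained the efficient covariance $(I\Sigma)^{-1}$ with an unknown error density. For monotone $g$, [14, 7] proved asymptotic normality of constrained least squares under regularity conditions on $g$ and $m$. [23] showed that monotonicity does not improve the efficiency bound for regular estimators. The confidence intervals derived from these results are justified only asymptotically.

Finite-sample inference needs some restriction on $g$; see [21] for the related problem of conditional independence. When $g$ is constant, ranks provide both finite-sample validity and efficiency [11, 2]. [12] explained this by group invariance, which is lost when $g$ is unknown. [1, 6] constructed optimal intervals under shape constraints in Gaussian models, and [16] used sign restrictions on finitely many nuisance coefficients.

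The closest work is that of Hore, Soloff, Barber and Samworth [13]. They showed that stochastic monotonicity permits a finite-sample test of conditional independence, based on swapping observations within ordered pairs. They related its power to a distance from the monotone cone, and studied it in partially linear models. Their test can be inverted to give a confidence set for $\beta$. To our knowledge, neither it nor any other procedure with distribution-free finite-sample validity in model (1) has been shown to attain the information bound for general error and covariate laws.

In this paper we show that the two properties can be had together. The main device is the number of inversions among residuals that are close in $T$. Adding a large multiple of this count to a smooth local rank statistic makes a constant $g$ least favorable in finite samples. The count is asymptotically degenerate, so the addition costs no efficiency. This gives coverage for all designs and error laws (Theorem 3.1). It gives efficiency for random designs with exponential moments when $\Sigma$ is nonsingular and $I<\infty$ (Theorem 3.2).

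We also determine how much more can be gained by one-sided limits. An explicit term, contributed by the flat pieces of $g$, is added to the classical information. For log-concave errors and under local identification, our limits come arbitrarily close to the resulting bound at each fixed $g$ (Theorem 3.3). Theorem 3.4 shows that monotonicity, the restriction to scalar $T$, and the small remaining loss cannot in general be removed.

Section 2 describes the procedure, and Section 3 states its properties. Section 4 gives examples and Section 5 a discussion. Assumptions and proofs are collected in Appendix A.

## 2. INFERENCE PROCEDURE

### 2.1 Construction of the limits

We construct a lower limit for $\beta_1$. Fix $\alpha\in(0,1/2)$ and a number of bins $q\ge1$. The basic procedure has $q=1$; larger values are used to exploit flat pieces.

The first $n_0=\lfloor n^{3/4}\rfloor$ observations form a pilot sample. The other $N=n-n_0$ form the main sample. We label them so that $T_1\le\dots\le T_N$, breaking ties without reference to the responses. For $b\in\mathbb R^p$ and $i<j$, put

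$$e_i(b)=Y_i-X_i^Tb,\qquad \zeta_{ij}=\zeta_{ij}(b)=1\{e_j(b)<e_i(b)\},\qquad X_{ij}=X_i-X_j .$$

Let $k=\lceil N^{1/4}\rceil$. Let $B_l$ be the set of indices with $T_i\in((l-1)/q,l/q]$, the point $0$ being assigned to the first bin. Write $\hat\pi_l=|B_l|/N$. We use the following families of pairs and weights:

$$\mathcal P_0=\{(i,j):0<j-i\le k\},\quad\omega_0=1/k;\qquad \mathcal P_l=B_l\times B_{l+1},\quad\omega_l=1/N\quad(1\le l<q).$$

The first statistic serves only to localize $\beta$. With $H$ ranging over the open half-spaces of $\mathbb R^p$, it is

$$Q(b)=\max_{0\le l<q}\ \max_H\ \omega_l\sum_{(i,j)\in\mathcal P_l,\ X_{ij}\in H}\left(\zeta_{ij}-\tfrac12\right). \tag{2}$$

For the second statistic, define the local rank of observation $i$ and, for $i\in B_l$, its rank in the next bin:

$$R_i=\frac12+\frac1{2k}\Big\{\sum_{j:(i,j)\in\mathcal P_0}\big(\zeta_{ij}-\tfrac12\big)-\sum_{j:(j,i)\in\mathcal P_0}\big(\zeta_{ji}-\tfrac12\big)\Big\},\qquad R_i'=\frac1{|B_{l+1}|}\sum_{j\in B_{l+1}}\zeta_{ij}.$$

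Section 2.2 supplies a score function $\hat a$ on $[0,1]$, a vector $\hat v$, a set $\hat{\mathcal L}\subset\{1,\dots,q-1\}$ and numbers $h_l\ge0$. With $M=\|\hat a'\|_\infty\max_i|\hat v^TX_i|$, let

$$S(b)=\sum_{i=1}^N\hat v^TX_i\,\hat a(R_i)+\frac Mk\sum_{(i,j)\in\mathcal P_0}\zeta_{ij}+\sum_{l\in\hat{\mathcal L}}\frac{h_l}{\hat\pi_l}\sum_{i\in B_l}\hat a(R_i'). \tag{3}$$

The middle term is the inversion count. The last term is absent when $q=1$.

Let $Q^0$ and $S^0$ be obtained by replacing $\zeta_{ij}$ with $1\{V_j<V_i\}$, where $V_1,\dots,V_N$ are independent uniform variables. Given the covariates and the pilot sample, their distributions are known. Let $c_Q$ be the $(1-\alpha/n)$-quantile of $Q^0$, and $c_S$ the $(1-\alpha+\alpha/n)$-quantile of $S^0$. The lower limit is

$$L=\inf\{b_1:\ Q(b)\le c_Q,\ S(b)\le c_S\}. \tag{4}$$

Applying the same construction to the covariates $-X$ and changing the sign gives an upper limit $U$. The use of inversions goes back to [17, 20], and the use of a preliminary confidence set follows [3].

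### 2.2 Selection of the score and the weights

The score and the set $\hat{\mathcal L}$ are computed from the pilot sample, ordered by $T$. Let $\tilde\beta$ minimize the pilot version of $Q$, with window $k_0=\lceil n_0^{1/4}\rceil$, and let $\tilde e_i$ be the pilot residuals at $\tilde\beta$.

Following the idea of [2], we estimate Fourier coefficients of the optimal score by shifting residuals. Put $\psi_s(u)=\sqrt2\cos(\pi su)$, $K=\lceil\log n\rceil$, $\delta_0=n_0^{-1/16}$ and

$$\hat\gamma_s=\frac1{n_0\delta_0}\sum_{i\le n_0-k_0}\psi_s\Big(\frac1{k_0}\sum_{j=i+1}^{i+k_0}1\{\tilde e_j<\tilde e_i+\delta_0\}\Big).$$

If $q=1$, take $\hat a=\sum_{s=1}^K\hat\gamma_s\psi_s$. If $q\ge2$, take the $L_2[0,1]$ projection of this function onto the nondecreasing members of the span of $\psi_1,\dots,\psi_K$.

Let $\hat\theta_l$ be the proportion of inverted pairs, at $\tilde\beta$, in the pilot version of $\mathcal P_l$. We put $l$ in $\hat{\mathcal L}$ if $\hat\theta_l\ge1/2-n_0^{-1/4}$ and bins $l$ and $l+1$ are nonempty in both samples.

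The weights use the covariates of the main sample. Let $\bar X_l$ be the mean of $X_i$ over $B_l$ (zero if $B_l$ is empty), and let

$$\hat\Sigma=\frac1{2kN}\sum_{(i,j)\in\mathcal P_0}X_{ij}X_{ij}^T.$$

Let $(\hat v,\hat\eta)$ solve the quadratic program

$$\hat J=\min\Big\{v^T\hat\Sigma v+\sum_{l=1}^q\hat\pi_l(v^T\bar X_l-\eta_l)^2:\ v_1=1,\ \ \eta_l\le\eta_{l+1}\text{ for }l\in\hat{\mathcal L}\Big\}. \tag{5}$$

Finally, set $r_l=\hat v^T\bar X_l-\hat\eta_l$ and $h_l=\sum_{s\le l}\hat\pi_sr_s$. All minimizers are selected measurably.

## 3. PROPERTIES

The asymptotic results use Assumptions 1 and 2 of Appendix A. Let $f$ be the error density, $\ell=-f'/f$, $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\iota=(1,0,\dots,0)^T$. We first record two standard results.

**Lemma 1** ([11], Chapter VI, applied given the covariates)**.** *Under Assumptions 1 and 2, let $s=s(X,T)$ satisfy $Es^2<\infty$. Let $P_n$ be the law of the sample, and $P_n'$ its law after $s/\sqrt n$ is added to the regression function. Then, under $P_n$,*

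$$\log\frac{dP_n'}{dP_n}=\frac1{\sqrt n}\sum_{i=1}^ns(X_i,T_i)\ell(\epsilon_i)-\frac I2Es^2+o_p(1).$$

*The two sequences are mutually contiguous. A test of either against the other with asymptotic level $\alpha$ has asymptotic power at most $\Phi(\sqrt{IEs^2}-z_\alpha)$.*

**Lemma 2** ([5], Theorems 3.1 and 6.2)**.** *Let $Z$ be a square integrable function of $N$ independent variables, and let $Z^{(j)}$ be its value when the $j$th is replaced by an independent copy. Then $\operatorname{var}Z\le\frac12\sum_jE(Z-Z^{(j)})^2$. If changing one variable changes $Z$ by at most $2$, then $P(|Z-EZ|>x)\le2\exp\{-x^2/(2N)\}$.*

Our first theorem needs neither of the two assumptions.

**Theorem 3.1.** *Let $n\ge2$ and let the covariates be arbitrary fixed values. Suppose that the variables $Y_i-X_i^T\beta$ are independent, and that $Y_i-X_i^T\beta$ is stochastically no larger than $Y_j-X_j^T\beta$ whenever $T_i\le T_j$. Then, for every $q$,*

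$$P(L\le\beta_1)\ge1-\alpha,\qquad P(U\ge\beta_1)\ge1-\alpha.$$

*In particular, this holds in model (1), conditionally on the covariates, for every nondecreasing $g$ and every law of the i.i.d. errors.*

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold, $\Sigma$ is positive definite and $q=1$. Define*

$$\beta_1^*=\beta_1+\frac1{nI}\sum_{i=1}^n\iota^T\Sigma^{-1}\{X_i-m(T_i)\}\ell(\epsilon_i),\qquad \sigma_n^2=\frac{(\Sigma^{-1})_{11}}{nI}.$$

*Then*

$$L=\beta_1^*-z_\alpha\sigma_n+o_p(n^{-1/2}),\qquad U=\beta_1^*+z_\alpha\sigma_n+o_p(n^{-1/2}).$$

*For every $A<\infty$, these expansions are uniform in $\beta$ and in all nondecreasing $g$ with $g(1)-g(0)\le A$.*

Thus $[L,U]$ agrees to first order with the efficient Wald interval, and its midpoint is an efficient estimator. The function $g$ may have infinitely many jumps, $m$ need only be measurable, and the errors need not have a mean.

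We now turn to the gain from flat pieces. A *flat piece* is a maximal open interval on which $g$ is constant. Let $\mathcal T_g$ be the set of functions $\eta$ with $E\eta(T)^2<\infty$ that are nondecreasing on each flat piece. Define

$$D(v)=v^T\Sigma v+\inf_{\eta\in\mathcal T_g}E\{v^Tm(T)-\eta(T)\}^2,\qquad J=\inf_{v_1=1}D(v). \tag{6}$$

If $g$ is strictly increasing, the second term of $D$ vanishes and $IJ$ is the classical information.

For the binned version, let $\pi_l$ be the probability of bin $l$ and $\mu_l$ the mean of $X$ given that bin. Let $\mathcal L$ be the set of $l<q$ such that $g$ is constant on $((l-1)/q,(l+1)/q)$. With $\mathcal K=\{\eta\in\mathbb R^q:\eta_l\le\eta_{l+1}\text{ for }l\in\mathcal L\}$, put

$$D_q(v)=v^T\Sigma v+\min_{\eta\in\mathcal K}\sum_l\pi_l(v^T\mu_l-\eta_l)^2,\qquad J_q=\inf_{v_1=1}D_q(v).$$

Call a sequence of lower limits $L_n$ *honest* if $\liminf_n\inf_{\beta,g}P(L_n\le\beta_1)\ge1-\alpha$, where $g$ ranges over the nondecreasing functions. In this definition $f$ and the law of $(X,T)$ are fixed, and $L_n$ may depend on them.

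**Theorem 3.3.** *Suppose that Assumptions 1 and 2 hold, and fix $\beta$ and a nondecreasing $g$.*

*(i) For every honest sequence and every $x>0$,*

$$\limsup_nP\big(L_n>\beta_1-x/\sqrt n\big)\le\Phi\big(x\sqrt{IJ}-z_\alpha\big). \tag{7}$$

*(ii) If $f$ is log-concave, $q$ is fixed and $D_q(v)>0$ for all $v\ne0$, then the limit (4) satisfies, for every $x$,*

$$P\big(L>\beta_1-x/\sqrt n\big)\to\Phi\big(x\sqrt{IJ_q}-z_\alpha\big).$$

*(iii) There are numbers $\varepsilon_q\to0$, depending only on the law of $(X,T)$, such that $0\le D(v)-D_q(v)\le\varepsilon_q\|v\|^2$ for all $v$ and $g$. Hence, if $\lambda=\min_{\|v\|=1}D(v)$ exceeds $\varepsilon_q$, the positivity condition in (ii) holds and*

$$(1-\varepsilon_q/\lambda)J\le J_q\le J.$$

The local identification condition $\lambda>0$ is weaker than nonsingularity of $\Sigma$. If $\Sigma$ is nonsingular, then $\lambda$ is at least its smallest eigenvalue for every $g$. In that case a single $q$ gives any prescribed efficiency below one, simultaneously for all nondecreasing $g$ and all log-concave $f$ with $I<\infty$. The results for $U$ follow on replacing $v_1=1$ with $v_1=-1$.

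There is no conflict with [23]. The last term of (3) is biased when $g$ is not quite flat, but the bias can only make the limit conservative.

**Theorem 3.4.** *Let the errors be standard normal and $p=1$.*

*(i) Let the covariates be fixed, with distinct $T_i$. If a lower limit $L_n$ has coverage at least $1-\alpha$ for all $\beta$ and all polynomials $g$, then $P(L_n=-\infty)\ge1-\alpha$ at every $(\beta,g)$.*

*(ii) Let $T$ be uniform on $[0,1]^d$, $d\ge2$, and let $X$ be an independent random sign. Suppose that $L_n$ has coverage at least $1-\alpha$, given the covariates, for all $\beta$ and all coordinatewise nondecreasing $g$. Then, at $g(t)=t_1+\dots+t_d$ and for $x>0$,*

$$P\big(L_n>\beta-x/\sqrt n\big)\le\alpha+2^dx^{1+d/2}n^{(2-d)/4}.$$

*(iii) Under Assumption 1, let $\Sigma>0$ and let $m$ be strictly decreasing. Take $\beta=0$ and $x=1$. There is no honest sequence for which the probability in (7) converges to the right side at every nondecreasing $g$.*

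In (ii) the efficient limiting probability would be $\Phi(x-z_\alpha)$. Conditional coverage therefore rules out efficiency when $d=2$, and rules out the root-$n$ rate when $d\ge3$.

## 4. EXAMPLES

In both examples $p=1$, $T$ is uniform and the errors are normal. The function $g$ increases strictly on $[0,1/2]$ and is constant afterwards, like an earnings profile that levels off.

### 4.1 A covariate with a trend

Let $X=-\kappa T+\xi$, where $\kappa>0$ and $\xi\sim N(0,\tau^2)$ is independent of $T$. The classical information is $I\tau^2$. The best nondecreasing approximation to $m$ on the flat piece is a constant. For the lower limit this gives

$$J=\tau^2+\frac{\kappa^2}{96},\qquad J_q=\tau^2+\frac{\kappa^2}{96}\Big(1-\frac4{q^2}\Big)\quad(q\text{ even}).$$

The relative gain is unbounded as $\tau/\kappa\to0$. There is no gain for the upper limit, because $-m$ is increasing.

### 4.2 Exact dependence between the covariates

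Let $X=\cos(4\pi T)$. Then $\Sigma=0$, and differentiability of $g$ does not identify $\beta$. With $q=8$, the bin means on the flat piece are $(2/\pi)(1,-1,-1,1)$. A direct calculation gives $D_8(1)=D_8(-1)=4/(3\pi^2)$. By Theorem 3.3(ii), both $L$ and $U$ are within $O_p(n^{-1/2})$ of $\beta$. By Theorem 3.1, their coverage remains valid if the flat piece is absent.

## 5. DISCUSSION

Monotonicity contributes two things to inference on $\beta$. It allows finite-sample, distribution-free coverage, at no first-order cost under the conditions of Theorem 3.2. On flat pieces it also supplies the additional information in (6).

If the errors have median zero, a band for $g$ follows as well. One takes the union of the sign-test bands of [10], computed from $e_i(b)$, over all $b$ with $Q(b)\le c_Q$. The loss of coverage is at most $\alpha/n$. We make no optimality claim for this band.

Theorem 3.3(ii) is pointwise in $g$. With $q\ge2$ the limits may be conservative at functions that are nearly flat, and they may cross, with probability at most $2\alpha$. We have not shown that the gain from flat pieces can be fully attained when $f$ is not log-concave. The tuning sequences were chosen for convenience in the proofs, and their numerical performance has not been studied.

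## APPENDIX A

### A.1 Assumptions

**Assumption 1** *The pairs $(X_i,T_i)$ are i.i.d., $p$ is fixed, and $E\exp(c\|X\|)<\infty$ for some $c>0$. The law of $T$ has no atoms and has support $[0,1]$.*

**Assumption 2** *The errors are i.i.d. and independent of the covariates. Their density $f$ is absolutely continuous, and $I=\int f'^2/f<\infty$.*

Under Assumption 2, $f'$ is integrable and $f$ is bounded. The density of $\epsilon_1-\epsilon_2$ is bounded, continuous and positive at zero. Let $F$ be the distribution function of the errors and $\varphi=\ell\circ F^{-1}$, so that $\int_0^1\varphi=0$ and $\int_0^1\varphi^2=I$. For $a\in C^1[0,1]$, integration by parts gives

$$\gamma(a):=\int a'(F)f^2=\int_0^1a\varphi .$$

Since $\int|F(x+\delta)-F(x)-\delta f(x)|\,dx\le\delta^2\|f'\|_1/2$, we also have

$$\int a'(F(x))\{F(x+\delta)-F(x)\}f(x)\,dx=\gamma(a)\delta+O(\|a'\|_\infty\delta^2). \tag{8}$$

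Throughout, $g_i=g(T_i)$, and $c,C$ denote positive constants. The symbol $\tilde O$ denotes a bound up to a fixed power of $\log n$. With probability tending to one, $\max_i\|X_i\|\le C\log n$, and the asymptotic arguments are made on this event. Telescoping gives

$$\frac1k\sum_{(i,j)\in\mathcal P_0}(g_j-g_i)\le k\{g(1)-g(0)\}. \tag{9}$$

### A.2 Proof of Theorem 3.1

*Proof.* We first derive the optimality conditions for (5). Lowering $\eta_1,\dots,\eta_l$ by a common amount is always feasible, so $h_l\ge0$. If $l\notin\hat{\mathcal L}$, raising them is also feasible, so $h_l=0$. Rescaling $\eta$ shows that $\sum_l\hat\pi_lr_l\hat\eta_l=0$. The gradient in $v$ is a multiple of $\iota$. Taking its inner product with $\hat v$ identifies the multiple:

$$\hat\Sigma\hat v+\sum_l\hat\pi_lr_l\bar X_l=\hat J\iota. \tag{10}$$

Now condition on the pilot sample, and regard $Q$ and $S$ as functions of an arbitrary zero-one array $(\zeta_{ij})_{i<j}$. Clearly $Q$ is nondecreasing in each entry.

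Raising an entry with $(i,j)\in\mathcal P_0$ changes only $R_i$ and $R_j$ among the local ranks, each by $1/(2k)$. The first term of (3) therefore changes by at most $M/k$, while the second increases by $M/k$. Other entries do not affect these two terms. The third term is nondecreasing, because $h_l\ge0$ and $\hat a$ is nondecreasing when $q\ge2$. Thus $S$ is also nondecreasing in each entry.

Represent $e_i(\beta)=G_i(V_i)$, where $G_i$ is the quantile function of $e_i(\beta)$ and the $V_i$ are independent uniform variables. For $i<j$ we have $G_i\le G_j$. If $e_j(\beta)<e_i(\beta)$, then $G_j(V_j)<G_i(V_i)\le G_j(V_i)$, which forces $V_j<V_i$. Hence $\zeta_{ij}(\beta)\le1\{V_j<V_i\}$ for all pairs, and

$$Q(\beta)\le Q^0,\qquad S(\beta)\le S^0. \tag{11}$$

So $\beta$ belongs to the set in (4) with probability at least $1-\alpha$. The same argument applies to $U$. □

### A.3 Auxiliary lemmas

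Assumptions 1 and 2 are in force, and $q$ is fixed. Put $\xi_i=X_i-m(T_i)$ and $\tilde X_i=(2k)^{-1}\sum_{j:0<|j-i|\le k}(X_i-X_j)$. Note that $\hat\Sigma=N^{-1}\sum_iX_i\tilde X_i^T$.

**Lemma 3.** *In probability, $N^{-1}\sum_i\|\tilde X_i-\xi_i\|^2\to0$ and $\hat\Sigma\to\Sigma$.*

*Proof.* The linear map $(x_i)\mapsto(\tilde x_i)$ has Euclidean operator norm at most $2$. Write $m=m_1+m_2$, with $m_1$ continuous and $E\|m_2(T)\|^2$ arbitrarily small. The image of $(m_1(T_i))$ tends to zero uniformly, because $\max_i(T_{i+k}-T_i)\to0$ in probability. The image of $(m_2(T_i))$ has expected mean square at most $4E\|m_2(T)\|^2$.

Given the $T_i$, the $\xi_i$ are independent and centered. For $k<i\le N-k$, the difference $\xi_i-\tilde\xi_i$ is an average of $2k$ of them, so these indices contribute $O_p(1/k)$ to the mean square. The other indices contribute $O(k\max_i\|\xi_i\|^2/N)=o_p(1)$. This proves the first claim. The second follows from the Cauchy–Schwarz inequality and $EX\xi^T=\Sigma$. □

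**Lemma 4.** *Suppose that $D_q(v)>0$ for $v\ne0$, and let $\rho_N=N^{-1/2}\log^4N$. With probability tending to one, $Q(b)\le c_Q$ implies $\|b-\beta\|\le\rho_N$, and $\|\tilde\beta-\beta\|\le\rho_{n_0}$.*

*Proof.* Condition on the covariates. Half-spaces select at most $N^C$ different sets of pairs. Changing one $V_i$ or one error changes each sum in (2) by at most $2$. Lemma 2 and a union bound give $c_Q\le C\sqrt{N\log N}$.

We claim that, with probability tending to one, every unit vector $u$ admits an $l\in\{0\}\cup\mathcal L$ with

$$\omega_l\sum_{\mathcal P_l}(u^TX_{ij})_+\ge cN/\log N. \tag{12}$$

Let $\lambda_q=\min_{\|u\|=1}D_q(u)>0$. Suppose first that $u^T\Sigma u\ge\lambda_q/2$. By Lemma 3,

$$\frac1k\sum_{\mathcal P_0}|u^TX_{ij}|\ge\frac{2Nu^T\hat\Sigma u}{\max\|X_{ij}\|}\ge\frac{cN}{\log N}.$$

Also $k^{-1}\sum_{\mathcal P_0}u^TX_{ij}=\tilde O(k)$ by telescoping. This gives (12) with $l=0$.

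Otherwise the second term of $D_q(u)$ is at least $\lambda_q/2$. Put $\vartheta=\max_{l\in\mathcal L}\{u^T(\mu_l-\mu_{l+1})\}_+$. The vector $(u^T\mu_l+l\vartheta)_l$ belongs to $\mathcal K$, so $q^2\vartheta^2\ge\lambda_q/2$. For the maximizing $l$,

$$\omega_l\sum_{\mathcal P_l}u^TX_{ij}=N\hat\pi_l\hat\pi_{l+1}u^T(\bar X_l-\bar X_{l+1})\ge cN.$$

This proves the claim.

Each family has total weight at most $N$. Take $s=c/(2\log N)$, with $c$ as in (12). The pairs in $\mathcal P_l$ with $u^TX_{ij}>s$ then have total weight at least $c'N/\log^2N$. For these pairs and every $\rho\ge\rho_N$,

$$\zeta_{ij}(\beta-\rho u)\ge\zeta_{ij}':=1\{\epsilon_j-\epsilon_i<\rho_Ns-(g_j-g_i)\}.$$

Moreover $E\zeta_{ij}'\ge1/2+c\rho_Ns-C(g_j-g_i)$. For $l=0$ we use (9), and for $l\in\mathcal L$ the differences $g_j-g_i$ vanish almost surely. In both cases the weighted sum of $\zeta_{ij}'-1/2$ over the selected pairs has mean at least $c\sqrt N\log N$.

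The variables $\zeta'_{ij}$ do not depend on $u$ or $\rho$. Lemma 2 and the same union bound show that all these sums are within $C\sqrt{N\log N}$ of their means, with probability tending to one. Thus

$$\inf_{\|b-\beta\|\ge\rho_N}Q(b)\ge c\sqrt N\log N>c_Q .$$

The same lower bound holds for the pilot statistic, with $n_0$ in place of $N$. By (11), its value at $\beta$ is at most $C\sqrt{n_0\log n_0}$ with probability tending to one. This proves the statement about $\tilde\beta$. □

**Lemma 5.** *Suppose that $D_q(v)>0$ for $v\ne0$, and that $q=1$ or $f$ is log-concave. Then $P(\hat{\mathcal L}=\mathcal L)\to1$ and $\|\hat a-\varphi\|_2\to0$ in probability. With probability tending to one, $\hat a$ and its first two derivatives are uniformly $\tilde O(1)$.*

*Proof.* By Lemma 4, $\max_i|\tilde e_i-g_i-\epsilon_i|=\tilde O(n_0^{-1/2})$ with probability tending to one. Hence $\hat\theta_l$ lies between two Mann–Whitney proportions for the variables $g_i+\epsilon_i$, with deterministic shifts of this order. It follows that $\hat\theta_l=\theta_l+\tilde O_p(n_0^{-1/2})$, where

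$$\theta_l=P\{\epsilon'-\epsilon<g(T)-g(T')\}$$

and $T,T'$ are drawn independently from bins $l$ and $l+1$. We have $\theta_l=1/2$ for $l\in\mathcal L$, and $\theta_l<1/2$ otherwise. This proves the first assertion.

Let $d_i$ be the Kolmogorov distance between $F$ and the empirical distribution of $\epsilon_{i+1},\dots,\epsilon_{i+k_0}$, so that $Ed_i\le Ck_0^{-1/2}$. The argument of $\psi_s$ in $\hat\gamma_s$ differs from $F(\epsilon_i+\delta_0)$ by at most

$$d_i+C(g_{i+k_0}-g_i)+\tilde O(n_0^{-1/2}).$$

The average of these bounds is $O_p(n_0^{-1/8})$. By Taylor's formula and (8),

$$E\psi_s\{F(\epsilon+\delta_0)\}=\delta_0\gamma(\psi_s)+\tilde O(\delta_0^2)\qquad(s\le K).$$

Chebyshev's inequality now gives $\max_{s\le K}|\hat\gamma_s-\gamma(\psi_s)|=\tilde O_p(n_0^{-1/16})$. The $\gamma(\psi_s)$ are the Fourier coefficients of $\varphi$, so $\sum_{s\le K}\hat\gamma_s\psi_s\to\varphi$ in $L_2$, in probability.

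If $f$ is log-concave, $\varphi$ is nondecreasing. Approximate it by a continuous nondecreasing function, and approximate that by Bernstein polynomials in $(1-\cos\pi u)/2$. After centering, these are nondecreasing members of the span of the $\psi_s$. The distance from $\varphi$ to the cone used in Section 2.2 therefore tends to zero. Since projection is nonexpansive, $\hat a$ is also consistent when $q\ge2$.

Finally, $\|\hat a^{(j)}\|_\infty\le CK^{j+1/2}\|\hat a\|_2$ for $j=0,1,2$. □

The next lemma is a version for local ranks of the projection and linearity theorems of [11, 15].

**Lemma 6.** *Regard the covariates as fixed. Let $w_i$ be numbers, $a\in C^2[0,1]$ a function with $\int_0^1a=0$, and $(\kappa_{ij})$ a nonnegative matrix with zero diagonal, all possibly depending on $N$. Assume that:*

*(a) $\max_i|w_i|$, $\max_i\|X_i\|$ and $\|a\|_{C^2}$ are $\tilde O(1)$;*

*(b) $\kappa_{ij}\le C/k$, the column sums are at most $C$, and row $i$ sums to one if $w_i\ne0$ and vanishes otherwise;*

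*(c) $\sum_{i,j}\kappa_{ij}|g_i-g_j|\le Ck$.*

*Put $V_i=F(\epsilon_i)$, $W_j=w_j-\sum_iw_i\kappa_{ij}$ and*

$$\Psi(b)=\sum_iw_i\,a\Big(\sum_j\kappa_{ij}1\{e_j(b)<e_i(b)\}\Big),$$

*with ties counted in either way. Let $\Psi^0$ be the same statistic with $V_i$ in place of $e_i(b)$. Then*

$$\Psi^0=E\Psi^0+\sum_iW_ia(V_i)+o_p(\sqrt N), \tag{13}$$

$$\sup_{\|b-\beta\|\le\rho_N}\Big|\Psi(b)-\Psi^0-\gamma(a)\sum_iW_iX_i^T(\beta-b)\Big|=o_p(\sqrt N). \tag{14}$$

*Both statements are uniform over arrays satisfying the given bounds.*

*Proof.* Only rows with $w_i\ne0$ matter. Write $R_i^0=\sum_j\kappa_{ij}1\{V_j<V_i\}$. Conditioning on $V_i$ gives $E(R_i^0-V_i)^2\le C/k$. By Hoeffding's inequality, the event

$$\mathcal E=\{\max_i|R_i^0-V_i|\le k^{-1/2}\log N\}$$

has probability tending to one.

*Step 1: projection.* Expand

$$a(R_i^0)=a(V_i)+\sum_j\kappa_{ij}\Gamma(V_i,V_j)+t_i,\qquad \Gamma(u,v)=a'(u)(1\{v<u\}-u).$$

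Each remainder $t_i$ has $L_2$ norm $\tilde O(k^{-1/2})$. For $i\ne j$, resampling $V_j$ changes $t_i$ by at most $\|a''\|_\infty\kappa_{ij}(|R_i^0-V_i|+\kappa_{ij})$. By the bound on column sums, it changes $\sum_iw_it_i$ by $\tilde O(k^{-1/2})$ in $L_2$. Lemma 2 gives $\operatorname{var}(\sum_iw_it_i)=\tilde O(N/k)$.

We have $\int\Gamma(u,v)\,dv=0$ and $\int\Gamma(u,v)\,du=-a(v)$. The kernel $\Gamma(u,v)+a(v)$ thus has zero mean in each argument, so its values at distinct unordered pairs are uncorrelated. Therefore

$$\operatorname{var}\sum_{i,j}w_i\kappa_{ij}\{\Gamma(V_i,V_j)+a(V_j)\}=\tilde O\Big(\sum_{i,j}\kappa_{ij}^2\Big)=\tilde O(N/k).$$

These two variance bounds prove (13).

*Step 2: a fixed shift.* The pairs that share an index with a given pair have total $\kappa$-weight at most $C$. Hence, for functions $\phi_{ij}$ bounded by $A$,

$$\operatorname{var}\sum_{i,j}\kappa_{ij}\phi_{ij}(\epsilon_i,\epsilon_j)\le CA\sum_{i,j}\kappa_{ij}E|\phi_{ij}(\epsilon_i,\epsilon_j)|. \tag{15}$$

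Fix $\Delta$ with $\|\Delta\|\le\rho_N$. Let $\Psi_\Delta$ be the statistic formed from the indicators $1\{\epsilon_j-\epsilon_i<\Delta^TX_{ij}\}$. Put

$$\chi_{ij}=1\{\epsilon_j-\epsilon_i<\Delta^TX_{ij}\}-1\{\epsilon_j<\epsilon_i\},\qquad \chi_i=\sum_j\kappa_{ij}\chi_{ij}.$$

Since $f$ is bounded, conditioning on $\epsilon_i$ gives $E|\chi_{ij}|=\tilde O(N^{-1/2})$ and $E\chi_i^2=\tilde O(N^{-1/2}/k+N^{-1})$. By Taylor's formula,

$$\Big|\Psi_\Delta-\Psi^0-\sum_iw_ia'(V_i)\chi_i\Big|\le\tilde O(1)\sum_i|\chi_i|\big(|\chi_i|+|R_i^0-V_i|\big).$$

The right side, multiplied by $1_{\mathcal E}$, has expectation $\tilde O(N^{3/8})$. By (15), the linear sum has variance $\tilde O(N^{1/2})$. By (8), its mean is

$$\gamma(a)\sum_{i,j}w_i\kappa_{ij}\Delta^TX_{ij}+\tilde O(1)=\gamma(a)\sum_iW_iX_i^T\Delta+\tilde O(1).$$

Consequently

$$E\,1_{\mathcal E}\Big|\Psi_\Delta-\Psi^0-\gamma(a)\sum_iW_iX_i^T\Delta\Big|=\tilde O(N^{3/8}). \tag{16}$$

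*Step 3: uniformity and the effect of $g$.* Cover the ball $\|\Delta\|\le\rho_N$ by a net of mesh $\nu=N^{-1/2-1/(16p)}$ with $\tilde O(N^{1/16})$ points. By (16), the largest error over the net is $\tilde O_p(N^{7/16})$.

If $\beta-b$ is within $\nu$ of a net point $\Delta$, then, however ties are counted,

$$|\Psi(b)-\Psi_\Delta|\le\tilde O(1)\sum_{i,j}\kappa_{ij}1\big\{|\epsilon_j-\epsilon_i-\Delta^TX_{ij}|\le|g_i-g_j|+\nu\|X_{ij}\|\big\}.$$

By (c), the sum has mean $\tilde O(k+N\nu)$. By (15), its variance is at most a constant times its mean. Its maximum over the net is therefore $\tilde O_p(k+N\nu+N^{1/32+1/4})$. The linear term in (14) varies by $\tilde O(N\nu)$ within distance $\nu$ of a net point. All these bounds are smaller than $\sqrt N$ by a power of $N$, which proves (14). □

### A.4 Proof of Theorems 3.2 and 3.3(ii)

*Proof.* The conditions of Lemma 5 hold in both cases. On the event $\hat{\mathcal L}=\mathcal L$, minimize the criterion in (5) over $\eta$ alone. By Lemma 3 and the law of large numbers, the resulting function of $v$ converges to $D_q(v)$ uniformly on the unit sphere. It is positively homogeneous of degree two. Hence $\hat J\to J_q>0$ in probability, and $\hat v$ and the $r_l$ are bounded by a constant with probability tending to one.

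Condition on the covariates and the pilot sample, and apply Lemma 6 to each term of (3). Dropping $O(k)$ indices at the two ends costs only $\tilde O(k)=o(\sqrt N)$.

- For the first term, take $a=\hat a$, $w_i=\hat v^TX_i$, and $\kappa_{ij}=1/(2k)$ for $0<|i-j|\le k$. Then $W_i=\hat v^T\tilde X_i$, except at $O(k)$ indices.
- For the second term, after subtracting a constant, take $a(u)=u-1/2$, $w_i=M$, and $\kappa_{ij}=1/k$ for $0<j-i\le k$. Then $W_i=0$, except at $O(k)$ indices. This is the degeneracy of the inversion count.
- For the third term, take $a=\hat a$, $w_i=h_l/\hat\pi_l$ for $i\in B_l$, and $\kappa_{ij}=1/|B_{l+1}|$ on $\mathcal P_l$ for $l\in\mathcal L$. Then $W_i=(h_l-h_{l-1})/\hat\pi_l=r_l$ for $i\in B_l$, where $h_0=0$.

Condition (c) follows from (9) in the first two cases, and from the definition of $\mathcal L$ in the third.

From now on let $W_i=\hat v^T\tilde X_i+r_l$ for $i\in B_l$. By (10),

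$$\sum_iW_iX_i=N\hat J\iota .$$

The bin averages of the $\xi_i$ tend to zero, so Lemma 3 gives $N^{-1}\sum_iW_i^2=\hat J+o_p(1)$. By Lemma 5, both $\gamma(\hat a)$ and $\|\hat a\|_2^2$ tend to $I$ in probability. The variables $W_i\hat a(V_i)$ are conditionally independent, centered and $\tilde O(1)$. By Lindeberg's theorem,

$$Z_n=(NIJ_q)^{-1/2}\sum_iW_i\hat a(V_i)$$

is asymptotically standard normal, conditionally in probability.

Equation (13) now gives $c_S=ES^0+z_\alpha\sqrt{NIJ_q}+o_p(\sqrt N)$, where the expectation is conditional. Together with (14), this yields

$$S(b)-c_S=\sqrt{NIJ_q}\,(Z_n-z_\alpha)+N\gamma(\hat a)\hat J(\beta_1-b_1)+o_p(\sqrt N), \tag{17}$$

uniformly in $\|b-\beta\|\le\rho_N$. By Lemma 4, every $b$ in the set in (4) lies in this ball with probability tending to one. Hence $\sqrt n(L-\beta_1)\ge(Z_n-z_\alpha)/\sqrt{IJ_q}-o_p(1)$.

For the reverse inequality, fix $x$ and let $b=\beta+x\iota/\sqrt n$. If $b$ were the true parameter, the event $Q(b)>c_Q$ would have probability at most $\alpha/n$. By contiguity, its probability under $\beta$ also tends to zero. By (17), $b$ therefore belongs to the set in (4) whenever $x>(Z_n-z_\alpha)/\sqrt{IJ_q}+o_p(1)$, outside an event of vanishing probability. Apply this on arbitrarily long and fine finite grids of values $x$. Since $Z_n$ is tight,

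$$\sqrt n(L-\beta_1)=\frac{Z_n-z_\alpha}{\sqrt{IJ_q}}+o_p(1). \tag{18}$$

This proves Theorem 3.3(ii).

For $q=1$ we have $J_1=1/(\Sigma^{-1})_{11}$ and $\hat v\to J_1\Sigma^{-1}\iota$. By Lemmas 3 and 5,

$$N^{-1/2}\sum_i\big\{W_i\hat a(V_i)-J_1\iota^T\Sigma^{-1}\xi_i\,\ell(\epsilon_i)\big\}$$

has conditional mean zero and conditional variance $o_p(1)$. The pilot observations contribute $o_p(n^{-1/2})$ to $\beta_1^*$. Thus (18) is the stated expansion of $L$. Replacing $X$ by $-X$ gives the expansion of $U$.

When $q=1$, none of the bounds above involves $\beta$, and they involve $g$ only through $g(1)-g(0)$. The law of the likelihood ratio in the contiguity step depends on neither. This proves the uniformity. □

### A.5 Proof of Theorem 3.3(i) and (iii)

*Proof.* (i) Let $\mathcal D$ be the convex cone of functions $\eta$ such that $g+s\eta$ is nondecreasing for all small $s>0$. Take $\eta\in\mathcal D$ and $v$ with $v_1=1$. Under the parameter

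$$\big(\beta-xv/\sqrt n,\ \ g+x\eta/\sqrt n\big),$$

the event $L_n>\beta_1-x/\sqrt n$ has probability at most $\alpha+o(1)$. Lemma 1 gives (7) with $J$ replaced by

$$E\{v^TX-\eta(T)\}^2=v^T\Sigma v+E\{v^Tm(T)-\eta(T)\}^2 .$$

It remains to show that the $L_2$ closure $\bar{\mathcal D}$ contains $\mathcal T_g$.

For every Lipschitz function $\psi$, we have $\psi\circ g\in\mathcal D$. Hence $\bar{\mathcal D}$ contains every square integrable function of $g(T)$. Outside the closures of the flat pieces, $t=\inf\{s:g(s)\ge g(t)\}$, and $g(t)$ differs from the value on every flat piece. The endpoints of the flat pieces form a null set. So $\bar{\mathcal D}$ contains every square integrable function that vanishes on all flat pieces. It also contains $\pm1_E$ for each flat piece $E$.

Let $y$ be the value of $g$ on $E$, and let $s\in E$. Almost everywhere,

$$1\{t\in E,\ t>s\}=1\{t>s\}-1\{g(t)>y\},$$

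and the right side belongs to $\bar{\mathcal D}$. By approximation with step functions, $\bar{\mathcal D}$ contains every square integrable function that is nondecreasing on $E$ and zero elsewhere. Every member of $\mathcal T_g$ is an $L_2$-convergent sum of functions of these two types. This proves (i).

(iii) For a square integrable function $\psi$ of $T$, let $\varrho(\psi)$ be its distance from $\mathcal T_g$. Let $\varrho_q(\psi)$ be the $\pi$-weighted distance of its vector of bin means from $\mathcal K$. Both functionals are $1$-Lipschitz in $L_2$. The bin means of a member of $\mathcal T_g$ belong to $\mathcal K$, so $\varrho_q\le\varrho$. This gives $D_q\le D$.

Suppose that $|\psi|\le A$ and that $\psi$ has Lipschitz constant at most $A$. Let $\eta$ be the projection of its bin means onto $\mathcal K$, regarded as a step function. Its values are averages of bin means, so $|\eta|\le A$. Also $\|\psi-\eta\|\le\varrho_q(\psi)+A/q$.

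Fix $\delta>3/q$ and modify $\eta$ as follows. On each flat piece of length at most $\delta$, replace it by one value of $\psi$ on that piece. There are at most $1/\delta$ longer pieces. On each of them $\eta$ is already nondecreasing over the whole bins, and we extend its first and last values over the two partial bins. The resulting function belongs to $\mathcal T_g$. Hence

$$\varrho(\psi)^2\le\{\varrho_q(\psi)+A/q\}^2+A^2\delta^2+8A^2\delta^{-1}\max_l\pi_l .$$

Since $T$ has no atoms, $\max_l\pi_l\to0$. Letting $q\to\infty$ and then $\delta\to0$ shows that $\varrho^2-\varrho_q^2\to0$, uniformly in $g$ and in such $\psi$.

Finally, approximate $m$ in $L_2$ by a Lipschitz function and use the $1$-Lipschitz property of $\varrho$ and $\varrho_q$. This gives $\sup_g\sup_{\|v\|=1}\{D(v)-D_q(v)\}\to0$. The remaining statements follow from homogeneity and $\|v\|^2\le D(v)/\lambda$. □

### A.6 Proof of Theorem 3.4

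*Proof.* (i) For any $s>0$, some polynomial $\tilde g$ satisfies $\tilde g(T_i)=g_i+sX_i$ for all $i$. The parameters $(\beta,g)$ and $(\beta-s,\tilde g)$ give the same distribution. Therefore $P(L_n\le\beta-s)\ge1-\alpha$, and we let $s\to\infty$.

(ii) Put $s=x/\sqrt n$. Call $i$ isolated if no other design point is within $\ell_1$ distance $2s$ of $T_i$. The number $N_*$ of other indices satisfies $EN_*\le n^2(4s)^d$. Define

$$\tilde g_i=g_i+sX_i1\{i\text{ is isolated}\}.$$

If $T_i\le T_j$ coordinatewise, then $g_j-g_i=\|T_j-T_i\|_1$, which exceeds $2s$ when either index is isolated. The values $\tilde g_i$ therefore respect the partial order, and they extend to a nondecreasing function $\tilde g$ on the cube.

The mean vectors under $(\beta,g)$ and $(\beta-s,\tilde g)$ are at Euclidean distance $s\sqrt{N_*}$. By the Neyman–Pearson lemma, the conditional probability of $L_n>\beta-s$ is at most

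$$\Phi(s\sqrt{N_*}-z_\alpha)\le\alpha+s\sqrt{N_*}.$$

Taking expectations proves the claim.

(iii) Suppose that such a sequence exists. Let $\phi_n=1\{L_n>-n^{-1/2}\}$, and let $\Pi_n(g)$ be its expectation under $(0,g)$. The nondecreasing functions form a complete metric space under the supremum norm, and each $\Pi_n$ is continuous on it. Since $J\ge\Sigma>0$, we have $\lim_n\Pi_n(g)>\alpha$ for every $g$.

By Baire's theorem, there are a nonempty open set $\mathcal O$ and an integer $n_1$ such that $\Pi_n\ge\alpha$ on $\mathcal O$ for all $n\ge n_1$. Choose $g_0\in\mathcal O$ with finitely many values.

Since $m$ is decreasing, its projection onto $\mathcal T_{g_0}$ is $\eta_0(T)=E\{m(T)\mid g_0(T)\}$. Put $W=X-\eta_0(T)$, so that $EW^2=J$ at $g_0$. For large $n$, the function $g_0+\eta_0/\sqrt n$ is nondecreasing. Let $P_{0n}$ and $P_{1n}$ be the laws under $(-n^{-1/2},g_0+\eta_0/\sqrt n)$ and $(0,g_0)$.

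Let $\phi_n^*=1\{dP_{1n}/dP_{0n}>c\}$, with $c$ chosen to give limiting level $\alpha$. The test $\phi_n$ has asymptotic level at most $\alpha$ and the same limiting power as $\phi_n^*$. Therefore

$$\int|\phi_n^*-\phi_n|\,\Big|\frac{dP_{1n}}{dP_{0n}}-c\Big|\,dP_{0n}=\int(\phi_n^*-\phi_n)(dP_{1n}-c\,dP_{0n})\to0 .$$

The likelihood ratio has a continuous limit distribution. Hence $\phi_n-\phi_n^*\to0$ in probability under $P_{0n}$, and under every contiguous sequence.

Now take the parameter $(0,g_n)$, where $g_n(t)=g_0(t)+At/\sqrt n$ and $A>0$ is fixed. This sequence is contiguous, and $g_n\in\mathcal O$ for large $n$. The test $\phi_n^*$ rejects when $n^{-1/2}\sum_iW_i\{Y_i-g_0(T_i)\}$ exceeds a threshold that converges to a constant not depending on $A$. Under $(0,g_n)$, this statistic converges in law to $N(A\,E(WT),J)$. Since $m$ is strictly decreasing,

$$E(WT)=E\operatorname{cov}\{m(T),T\mid g_0(T)\}<0 .$$

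For large $A$ we obtain $\lim_n\Pi_n(g_n)<\alpha$, a contradiction. □
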